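\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\hC}{\widehat{\mathcal C}}
\newcommand{\tC}{\widetilde{\mathcal C}}
\newcommand{\br}{\bar r_\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}

\title{Optimal Recovery of the Core in Sparse Exchangeable Networks}
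\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which core nodes of a sparse exchangeable network can be recovered from one observed graph. We work in a nonparametric class that contains the core-periphery models of Naik, Caron and Rousseau, and find a sharp threshold for each node: its expected degree, multiplied by a Kullback--Leibler divergence, must exceed an explicit multiple of $\log\alpha$, where $\alpha$ is the size parameter. A polynomial-time algorithm whose only input is the graph attains this threshold, and so does the posterior distribution. In the generalized gamma model with $\sigma\in[0,1)$, the optimal expected number of misclassified nodes is asymptotic to an explicit constant times $\alpha^\sigma(\log\alpha)^{1-\sigma}$. In that model, exact recovery is possible if and only if the graph is dense.
\end{abstract}

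\section{Introduction}

Many transport, trade and social networks are organised around a small, tightly knit core, surrounded by a much larger periphery \cite{BE,ZMN}. The main purpose of fitting a model to such a network is to decide which nodes belong to the core. This is hardest when degrees are heterogeneous, since a well-connected periphery node may have many more neighbours than a minor core node \cite{KM}.

Naik, Caron and Rousseau \cite{NCR} introduced a model for this situation, using the exchangeable random measures of \cite{CF,TMC}. Their graphs are projective, can be sparse with power-law degrees, and contain a dense core. In their simulations the posterior distribution finds the core accurately, even when degrees do not reveal it. Their theorems, however, concern the numbers of nodes and edges. They do not say whether the graph determines the core, how many errors are unavoidable, or whether the posterior makes the best use of the data. The first question already needs an argument, because adding to the core all periphery nodes whose weight exceeds a constant gives another dense subgraph.

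This paper answers the three questions. Firstly, we divide the core into a visible part and a hidden part, and prove that no estimator finds a positive fraction of the hidden part without making far more false discoveries. This holds even if the model is known. Secondly, we give a polynomial-time algorithm that finds the visible part. It is not told the connection kernel, the number of communities, the size of the core or any power-law exponent. The two results give the optimal number of errors with its leading constant. Finally, we prove that the posterior classifier attains the same accuracy, in probability under any prior on our class of models.

Section~\ref{sec:model} describes the models. Section~\ref{sec:results} states the recovery theorems, and Section~\ref{sec:discussion} relates them to earlier work. Section~\ref{sec:inference} gives the algorithm and the result on the posterior. All proofs are in Appendix~\ref{app}.

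\paragraph{Notations.} Limits are taken as $\alpha\to\infty$. The positive constants $c$ and $C$ depend only on the model and may change between occurrences. We write $|A|$ for the size of a set, $\triangle$ for the symmetric difference, $\KL$ for the Kullback--Leibler divergence, and $\kl(x,y)=x\log(x/y)-x+y$.

\section{Exchangeable Network Models with a Core}\label{sec:model}

\subsection{A nonparametric model}

Let $(\Xi,\mathsf d)$ be a compact metric space of \emph{shapes}, and let $k:\Xi^2\to[0,\infty)$ be a symmetric kernel that is $1$-Lipschitz in each argument. Let $h:\Xi\to(0,\infty)$ be measurable, with $\inf h>0$. A node has a \emph{type} $x=(v,\xi)\in(0,\infty)\times\Xi$ and a \emph{weight} $w=vh(\xi)$. The locations and types $(\theta_i,x_i)$ form a Poisson process on $\mathbb R_+\times(0,\infty)\times\Xi$ with mean measure $d\theta\,\rho(dx)$, where
\[
\rho=\rho_c+\rho_p,\qquad \rho_c(dx)=\nu_c(v)\,dv\,F_c(d\xi),\qquad \rho_p(dx)=\nu_p(v)\,dv\,F_p(d\xi).
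\]
The two terms generate the core and the periphery. Here $F_c$ and $F_p$ are probability measures, $F=F_c+F_p$ has support $\Xi$, and $\Xi_p$ denotes the support of $F_p$. Given the types, the edge indicators $z_{ij}=z_{ji}$ are independent, and distinct nodes of types $x$ and $y$ are joined with probability
\[
W(x,y)=1-e^{-\Lambda(x,y)},\qquad \Lambda(x,y)=w_xw_yk(\xi_x,\xi_y).
\]
A loop has probability $1-e^{-\Lambda(x,x)/2}$. We observe the graph $G_\alpha$ on the nodes with $\theta_i\le\alpha$, with isolated nodes removed. Its set of core nodes is $\cC$, and its number of edges is $N^{(e)}_\alpha$. Kernels of this product form were studied in \cite{CPR}. Giving the core and the periphery different laws for $v$ is the idea of \cite{NCR}.

The \emph{profile} of a shape $\xi$ is the function $\phi_\xi(y)=w_yk(\xi,\xi_y)$. We normalise so that $\int\phi_\xi\,d\rho=1$ for every $\xi$. When these integrals are positive, this is arranged by moving a factor from $k$ to $h$ and rescaling $\mathsf d$. A node of small weight $w$ then has about $\alpha w$ neighbours, whose types have law close to $P_\xi=\phi_\xi\,\rho$. Norms $\|\cdot\|_1$, $\|\cdot\|_2$ and inner products of functions of a type refer to $\rho$. Put
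\[
I(\xi)=\min_{\zeta\in\Xi_p}\KL(P_\xi\,\|\,P_\zeta)\in[0,\infty],\qquad
\Delta(\xi)=\min_{\zeta\in\Xi_p}\|\phi_\xi-\phi_\zeta\|_1 .
\]
Pinsker's inequality gives $I\ge\Delta^2/2$. We assume the following throughout, for some $c_0>0$ and $D\ge1$.

\begin{enumerate}
\item[(A1)] The densities $\nu_c$ and $\nu_p$ are regularly varying at $0$ with indices $\lambda-1$ and $-1-\sigma_p$, where $\lambda>0$, $\sigma_p<1$ and $\gamma:=\lambda+\sigma_p>0$.
\item[(A2)] The function $h$ is bounded on $\Xi_p$, and
\[
\int_0^\infty v\,e^{v^{c_0}}(\nu_c+\nu_p)(v)\,dv<\infty,\qquad \int\exp\{(h+1/\Delta)^{c_0}\}\,dF_c<\infty .
\]
\item[(A3)] $F_p(B(\zeta,r))\ge c_0r^D$ for every ball with centre $\zeta\in\Xi_p$ and radius $r\le1$.
\item[(A4)] If $\Psi=\int k(\cdot,\xi)\,g(d\xi)$ for a signed measure $g$ of total variation at most one, then $\int|\Psi|\,dF\ge c_0\|\Psi\|_\infty^D$.
\end{enumerate}

Under these assumptions $\rho_c$ is finite, so the core has order $\alpha$ nodes. By (A1), the proportion of core nodes among those with a small value of $v$ is $v^{\gamma+o(1)}$. Assumption (A2) lets core shapes come arbitrarily close to $\Xi_p$, provided they rarely do so.

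Assumption (A4) holds if $k$ has finite rank, since norms on a finite-dimensional space are equivalent. It also holds, with a larger $D$, if $F$ satisfies the bound in (A3) on all of $\Xi$, since $\Psi$ is $1$-Lipschitz. The class therefore includes block models with several cores and peripheries, overlapping communities, and smooth latent space kernels of infinite rank.

\subsection{The generalized gamma model}\label{sec:ggp}

Our main example is the model of \cite{NCR} with $K-1\ge1$ communities. Let $\sigma<1$ and $\tau>0$. Base weights $w_{i0}$ have L\'evy measure
\[
\rho_0(dw_0)=\Gamma(1-\sigma)^{-1}w_0^{-1-\sigma}e^{-\tau w_0}\,dw_0 .
\]
With probability $1-e^{-w_{i0}}$, node $i$ is in the core and $\beta_{i1}=1$. Otherwise $\beta_{i1}=0$. For $2\le l\le K$, the scores $\beta_{il}$ are independent gamma variables with shape $a_l>0$ and rate $b_l>0$. Finally,
\[
\Lambda(x_i,x_j)=2w_{i0}w_{j0}\sum_{l=1}^K\beta_{il}\beta_{jl}.
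\]
In Appendix~\ref{app:ggp} we check (A1)--(A4) for all these parameter values.

\subsection{Definitions}

An \emph{estimator} is a set $\tC$ of nodes of $G_\alpha$, computed from $G_\alpha$ and independent randomness. Unless we say otherwise, it may depend on $\alpha$ and on the model. Its number of errors is $|\tC\triangle\cC|$. \emph{Exact recovery} is possible if some estimator satisfies $\Pp(\tC=\cC)\to1$.

\begin{definition}[Hidden and visible core]
The hidden and visible parts of the core are
\[
\cH=\{i\in\cC:\ \alpha w_iI(\xi_i)\le\gamma\log\alpha\},\qquad \cV=\cC\setminus\cH .
\]
\end{definition}

To see why this is the natural division, consider a core node of logarithmic degree. At this degree the prior odds against the core are $\alpha^{\gamma+o(1)}$. Each of its roughly $\alpha w_i$ edges adds $I(\xi_i)$, on average, to the log-likelihood ratio against the closest periphery shape. The size of $\cH$ is described by
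\[
r_\alpha=\alpha\int_0^{(\log\alpha)/\alpha}\nu_c(v)\,dv=\alpha^{1-\lambda+o(1)},\qquad
J=\gamma^\lambda\int(hI)^{-\lambda}\,dF_c<\infty .
\]
We will see that $\E|\cH|=(J+o(1))r_\alpha$. We write $\br=1+r_\alpha$.

\section{Recovery Properties}\label{sec:results}

We first show that the hidden core cannot be found.

\begin{theorem}\label{thm:lower}
Let $M_\alpha=\alpha^{o(1)}\br$ be deterministic. Uniformly over all estimators $\tC$,
\begin{align}
\E\big[\,|\tC\cap\cH|\;\one\{|\tC\setminus\cC|\le M_\alpha\}\big]&=o(\br),\label{eq:low1}\\
\E\big(|\cH|-|\tC\triangle\cC|\big)_+&=o(\br).\label{eq:low2}
\end{align}
\end{theorem}

The rest of the core can be found without knowing the model.

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg} takes only the graph $G_\alpha$ as input, runs in polynomial time, and returns a set $\hC$ such that
\[
\E|\hC\triangle\cV|=o(\br).
\]
\end{theorem}

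Since $r_\alpha=o(\alpha)$, the graph determines the core up to a vanishing fraction of its nodes. The two theorems also give the exact order and constant of the optimal error.

\begin{corollary}\label{cor:risk}
We have
\[
\inf_{\tC}\E|\tC\triangle\cC|=Jr_\alpha+o(\br).
\]
If $J>0$, then $\sup_{\tC}\Pp(\tC=\cC)=e^{-Jr_\alpha}+o(1)$, so exact recovery is possible if and only if $r_\alpha\to0$. Algorithm~\ref{alg} attains both values.
\end{corollary}

We now specialise to Section~\ref{sec:ggp}. Let $\beta$ and $\beta'$ be independent copies of $(\beta_{i2},\dots,\beta_{iK})$. Put $m_p=(1+\tau)^{\sigma-1}$, $m_c=\tau^{\sigma-1}-m_p$ and
\[
\mathcal I(\beta)=2\inf_{u\in\mathbb R_+^{K-1}}\E\big[m_c\,\kl(1+\beta\cdot\beta',\,u\cdot\beta')+m_p\,\kl(\beta\cdot\beta',\,u\cdot\beta')\;\big|\;\beta\big].
\]

\begin{theorem}\label{thm:ggp}
Consider the generalized gamma model. If $\sigma<0$, then $\Pp(\hC=\cC)\to1$. If $0\le\sigma<1$, then $\sup_{\tC}\Pp(\tC=\cC)\to0$ and
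\[
\inf_{\tC}\E|\tC\triangle\cC|\ \sim\ \E|\hC\triangle\cC|\ \sim\ \frac{\E[\mathcal I(\beta)^{\sigma-1}]}{\Gamma(2-\sigma)}\;\alpha^\sigma(\log\alpha)^{1-\sigma},
\]
where the constant is positive and finite.
\end{theorem}

These graphs are dense when $\sigma<0$ and sparse when $\sigma\ge0$ \cite[Theorem 3.1]{NCR}. Exact recovery is therefore lost precisely when the graph becomes sparse. The last result of this section shows that degrees alone do much worse, in every model of our class. Let $d_i$ be the degree of node $i$, not counting loops.

\begin{proposition}\label{prop:degree}
For large $\alpha$ and every deterministic set $A$ of integers, the estimator $\{i:d_i\in A\}$ makes at least $c\alpha$ errors on average.
\end{proposition}

\section{Discussion}\label{sec:discussion}

The closest results on core recovery are due to Miao and Li \cite{ML} and to Yanchenko, Sengupta and Mukherjee \cite{YSM}. Miao and Li allow a general core and define the periphery by its connection pattern, as we do. Their periphery has rank one. With heterogeneous periphery degrees, their exact recovery theorem requires all expected degrees to be much larger than the logarithm of the number of nodes. The guarantees of \cite{YSM} assume a known core size and, for degree-corrected models, a separation condition on the degree parameters. These conditions fail in the sparse generalized gamma model, where the two classes overlap at every scale of degree. For sparse exchangeable graphs, earlier theory treats graph statistics and estimation of the generating model \cite{CPR,VR}. We know of no earlier optimality theorem for their node labels.

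For degree-corrected block models, Gao, Ma, Zhang and Zhou \cite{GMZZ} find the exponent of the minimax error, Ke and Wang \cite{KW} find optimal rates for mixed memberships under severe degree heterogeneity, and Arts \cite{Arts} studies the threshold for exact recovery. Wang and Wang \cite{WW} consider preferential attachment graphs whose communities have different exponents. They show that a logarithmic degree is necessary and sufficient for recovering the labels of all hubs, with separate constants in the two directions. Our models are different. In them, we obtain matching constants for each node, the leading constant of the risk itself, and adaptation to an unknown continuum of periphery shapes.

Several ingredients of the proofs are known. The balance between a Kullback--Leibler divergence and log prior odds appears in the hidden community problem \cite{HWX} and in sparse multiple testing \cite{BCFG}. Revealing all other labels in a lower bound, and leaving out one node in an upper bound, are standard for block models \cite{AS,GMZZ}. We compare nodes through common neighbours as in \cite{LS,ZLZ}, and partition them by adjacency to random nodes as in \cite{Tao}. Our last statistic is a version of Hoeffding's multinomial test \cite{Hoe}. The step specific to this problem is the way the periphery is learned. Because $\gamma>0$, there is a range of degrees in which almost all nodes are peripheral, and yet each has enough neighbours for its profile to be estimated.

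\section{Inference}\label{sec:inference}

\subsection{An adaptive algorithm}

Let $n$ be the largest power of two not exceeding $(N_\alpha^{(e)})^{1/2}$, and put
\[
\ell=\log n,\qquad \eta=e^{-\ell^{1/2}},\qquad \delta=e^{-\ell^{1/3}},\qquad \eps=e^{-\ell^{1/4}},\qquad L=e^{\ell^{1/5}}.
\]
Each of $1/n,\eta,\delta,\eps,1/L,1/\ell$ is eventually smaller than any fixed power of the next. Delete all loops, and let $d_{fg}$ be the number of common neighbours of $f$ and $g$. Set $T_i=3d_i+30\ell$ if $d_i\le\sqrt n$, and $T_i=Ld_i$ otherwise.

\begin{algo}[Recovery of the core]\label{alg}\leavevmode
\begin{enumerate}
\item \emph{Learn the periphery.} Let $\cF=\{f:\eta n\le d_f\le2\eta n\}$. For $f,g\in\cF$, put $\Gamma_{fg}=nd_{fg}/(d_fd_g)$ and
\[
\cF_f=\Big\{g\in\cF:\max_{b\in\cF\setminus\{f,g\}}|\Gamma_{fb}-\Gamma_{gb}|\le\eps^5\Big\},\qquad
\hat p_f(j)=\frac{\sum_{g\in\cF_f}z_{gj}}{\sum_{g\in\cF_f}d_g}.
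\]
Call $f$ a \emph{template} if $|\cF_f|\ge\delta|\cF|$.

\item \emph{Make a first selection.} For each node $i$, compute
\[
S_i=\min_{f,t}\ \max_{b\ne i}\Big|\sum_{j\ne i}\big(z_{ij}-1+e^{-t\hat p_f(j)}\big)z_{jb}\Big|,
\]
where $f$ ranges over templates and $t$ over integers in $[0,T_i]$. Select $i$ if $S_i>6\sqrt{d_i\ell}+30\ell+\eps d_i$.

\item \emph{Refine at small degrees.} Let $N_1$ be the number of nodes with $1\le d_i\le\ell^2$, let $N_2$ be the number of these selected in Step 2, and put
\[
\hat u=\log\frac{1+N_1}{1+N_2}+\ell^{3/4}.
\]
For each of the $N_1$ nodes $i$, remove $i$ and draw $m=\lfloor\frac12\log_2\ell\rfloor$ \emph{landmarks} $j_1,\dots,j_m$ independently, with probabilities proportional to the remaining degrees. Give each $j\ne i$ the \emph{colour} $(z_{jj_1},\dots,z_{jj_m})$. Let $N_i(\chi)$ be the number of neighbours of $i$ with colour $\chi$, and let $\hat p_f[\chi]$ be the mass that $\hat p_f$ gives to that colour. Select $i$ if
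\[
U_i:=\min_{\text{templates }f}\ \sum_\chi N_i(\chi)\log\frac{N_i(\chi)}{d_i(\hat p_f[\chi]+\eps)}>\hat u .
\]
\end{enumerate}
Return the set $\hC$ of nodes selected in Step 2 or Step 3. If any step is undefined, return the empty set.
\end{algo}

Every minimum and maximum is over polynomially many terms. Step 2 already achieves the order $\br$. Step 3 uses it to estimate the prior odds and achieves the optimal constant.

\subsection{Posterior inference}

Suppose now that the model is drawn from a fixed prior on a measurable family of models satisfying (A1)--(A4). The constants in the assumptions may vary over the family. Let $\alpha=t\alpha_0$, where $t$ is known and $\alpha_0>0$ is independent of the model, with any fixed prior. This covers both known and unknown $\alpha$. The posterior classifier is
\[
\cC^B=\{i:\Pp(i\in\cC\mid G_\alpha)>1/2\}.
\]

\begin{theorem}\label{thm:bayes}
As $t\to\infty$, $|\cC^B\triangle\cV|/\br\to0$ in probability under the joint law of the parameters and the graph. Here $\cV$ and $\br$ are computed from the parameters that generated the graph.
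\end{theorem}

In particular, with any proper prior on the generalized gamma model, the posterior classifier makes asymptotically the same errors as the best estimator that knows the parameters. This does not follow from the optimality of Bayes rules. Their average risk is dominated by the largest values of $\sigma$, whereas the theorem measures the error on the scale $\br$ of the true model.

\section{Conclusions}

We have located the boundary between the core nodes that a sparse exchangeable graph reveals and those that it hides. To first order, the optimal error is unchanged if the model is unknown or if the estimator must run in polynomial time.

Three questions remain. Theorem~\ref{thm:bayes} concerns the exact posterior and holds in probability under the prior; we have not proved it at every fixed parameter value. Assumption (A2) excludes models in which $F_c(\Delta\le t)$ decays only polynomially, where nodes of large degree could also contribute to the error. Finally, the sequences in Algorithm~\ref{alg} were chosen to work asymptotically for the whole class, and would need calibration for networks of moderate size.

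\appendix
\section{Proofs}\label{app}

\subsection{Notation and preliminary results}

A \emph{point} is an atom of the Poisson process with $\theta_j\le\alpha$, isolated or not. Sums over $j$ run over points. Write $W_{ij}=W(x_i,x_j)$, $W_x=W(x,\cdot)$ and $\mu(x)=\int W_x\,d\rho$. By (A2), $\int w^p\,d\rho<\infty$ for all $p\ge1$. Since $k$ is bounded and $\mu$ increases with $w$ for a fixed shape,
\begin{equation}\label{eq:mu}
w(1-Cw)\le\mu(x)\le w,\qquad \mu(x)\ge c\min(w,1).
\end{equation}

Let $\Pp_x$ be the law of the graph with an added point $i$ of type $x$ and uniform location. The Mecke formula \cite[Theorems 4.1 and 4.4]{LP} says that the expected number of points with a given property is $\alpha\int\Pp_x(i\text{ has the property})\,\rho(dx)$. The corresponding formula holds for tuples of distinct points. Under $\Pp_x$, the types of the neighbours $j\neq i$ of $i$ form a Poisson process with mean measure $\alpha W_x\rho$. In particular, $d_i$ is Poisson with mean $\alpha\mu(x)$.

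We use three facts about a function $g$ that is regularly varying at $0$ with index $a$ \cite[Section 1.5]{BGT}. The convergence $g(ut)/g(t)\to u^a$ is locally uniform in $u>0$. If $a>-1$, then $\int_0^tg\sim tg(t)/(a+1)$ (Karamata). If $u\ge1$ and $ut$ is small, then $g(ut)/g(t)\le2u^{a+1}$ (Potter). As $\rho_c$ is finite, it follows that
\begin{equation}\label{eq:potter}
\alpha\rho_c\big(v\le u(\log\alpha)/\alpha\big)\le C(1+u)^{\lambda+1}r_\alpha\qquad\text{for all }u>0.
\end{equation}

We describe a core type by $(s,\xi)$, where $s=\alpha w/\log\alpha$. For $A\ge\max(2,2\gamma)$, let
\[
Z_A=\{(s,\xi):s\le A(1+1/\Delta(\xi))^A\}.
\]
This set contains $\{sI\le\gamma\}$, because $I\ge\Delta^2/2$.

\begin{lemma}\label{lem:scale}
On $Z_A$, the measure $\alpha\rho_c/r_\alpha$ converges in total variation to
\[
\mathfrak m(ds,d\xi)=\lambda s^{\lambda-1}h(\xi)^{-\lambda}\,ds\,F_c(d\xi),
\]
and $\mathfrak m(Z_A)<\infty$. Moreover, $\mathfrak m(sI\le u)=J(u/\gamma)^\lambda$ for $u>0$.
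\end{lemma}

\begin{proof}
With $t=(\log\alpha)/\alpha$, the density with respect to $ds\,F_c(d\xi)$ is $t\nu_c(ts/h)/(h\int_0^t\nu_c)$. It converges pointwise to $\lambda s^{\lambda-1}h^{-\lambda}$. The mass of $Z_A$ converges to $\mathfrak m(Z_A)<\infty$ by dominated convergence in $\xi$, using \eqref{eq:potter} and (A2). Scheff\'e's lemma gives the first claim. The second follows by integrating in $s$.
\end{proof}

We will often use the following consequence. If a property has $\Pp_x$-probability tending to zero for each fixed $(s,\xi)$ in a subset of $Z_A$, then the expected number of core points in that subset with the property is $o(r_\alpha)$. Being isolated is one such property. Hence
\begin{equation}\label{eq:H}
|\cH|\le\Pi_\alpha,\qquad \E(\Pi_\alpha-|\cH|)=o(r_\alpha),
\end{equation}
where $\Pi_\alpha$, the number of core points with $sI\le\gamma$, is Poisson with mean $(J+o(1))r_\alpha$.

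\subsection{Proof of Theorem \ref{thm:lower}}

Under $\Pp_x$, let $\omega$ consist of the location of $i$, the other points with their types and mutual edges, and the randomness of the estimator. Its law does not depend on $x$. Let $N$ be the set of neighbours of $i$, including $i$ if there is a loop. Write $\cL_x(N)$ for its conditional probability given $\omega$, and $\cL_p(N)=\int\cL_{x'}(N)\rho_p(dx')$.

Fix $\kappa\in(0,\gamma)$ and $(s,\xi)$ with $sI(\xi)<\gamma-\kappa$. We claim that
\begin{equation}\label{eq:LR}
\Pp_x\big(\cL_p(N)\ge\alpha^{\kappa-\lambda}\cL_x(N)\big)\to1 .
\end{equation}
Let $\zeta\in\Xi_p$ attain $I(\xi)$, and fix $\iota>0$. A loop at $i$ has vanishing probability. The process of neighbour types is within total variation $C\alpha w^2=o(1)$ of a Poisson process with mean measure $(s\log\alpha)P_\xi$. By the law of large numbers, $|N|=(s+o_\Pp(1))\log\alpha$ and
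\[
\sum_{j\in N}\log\frac{k(\xi,\xi_j)}{k(\zeta,\xi_j)}=(sI(\xi)+o_\Pp(1))\log\alpha .
\]
The function $\log k(\xi,\cdot)$ is $P_\xi$-integrable because $k|\log k|$ is bounded. Since $I(\xi)<\infty$, so is $\log k(\zeta,\cdot)$. Therefore $(\log\alpha)P_\xi(k(\zeta,\cdot)<\alpha^{-\iota})\to0$. With probability tending to one, we thus have $k(\zeta,\xi_j)\ge\alpha^{-\iota}$ for all $j\in N$.

Consider the periphery types $x'$ with shape $\xi'\in B(\zeta,\alpha^{-2\iota})$ and weight in $[w,(1+\iota)w]$. By (A1)--(A3), their $\rho_p$-mass is at least $\alpha^{\sigma_p-2D\iota-o(1)}$. On the event just described, $k(\xi',\xi_j)\ge(1-\alpha^{-\iota})k(\zeta,\xi_j)$ for $j\in N$. Also, uniformly in $x'$,
\[
\sum_{j\ne i}\Lambda(x',x_j)\le(1+\iota)w\sum_{j\ne i}\big(\phi_\zeta(x_j)+\alpha^{-2\iota}w_j\big)=(1+\iota+o_\Pp(1))s\log\alpha .
\]
Similarly $\sum_{j\ne i}\Lambda(x,x_j)=(s+o_\Pp(1))\log\alpha$, and the part of this sum over $j\in N$ has mean $O(\alpha w^2)$. Using $te^{-t}\le1-e^{-t}\le t$ for the factors of the likelihood with $j\in N$, we get
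\[
\cL_{x'}(N)/\cL_x(N)\ge\alpha^{-sI(\xi)-s\iota-o_\Pp(1)}
\]
uniformly in $x'$. Integration gives $\cL_p(N)/\cL_x(N)\ge\alpha^{\sigma_p-sI(\xi)-(s+2D)\iota-o_\Pp(1)}$. As $\sigma_p=\gamma-\lambda$, a small choice of $\iota$ proves \eqref{eq:LR}.

Given an estimator, put
\[
\psi_i=\one\big\{i\in\tC,\ |\tC\setminus(\cC\cup\{i\})|\le M_\alpha\big\}.
\]
This is a function of $(\omega,N)$ and does not involve the type of $i$. The sum of $\psi_i$ over periphery points is always at most $M_\alpha+1$. Its sum over $\cH$ is the random variable in \eqref{eq:low1}. By a change of measure and the Mecke formula,
\[
\E_x\big[\psi_i\one\{\cL_p\ge\alpha^{\kappa-\lambda}\cL_x\}\big]\le\alpha^{\lambda-\kappa}\int\E_{x'}\psi_i\,\rho_p(dx')\le\alpha^{\lambda-\kappa-1}(M_\alpha+1).
\]
Integrate against $\alpha\rho_c$ over $\{sI<\gamma-\kappa\}$, a set of mass at most $Cr_\alpha=\alpha^{1-\lambda+o(1)}$. Together with \eqref{eq:LR} and Lemma~\ref{lem:scale}, this yields
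\[
\E\sum_{i\in\cH}\psi_i\le\alpha^{-\kappa+o(1)}\br+r_\alpha\big(\mathfrak m(\gamma-\kappa\le sI\le\gamma)+o(1)\big).
\]
The bound does not depend on the estimator. Letting $\kappa\downarrow0$ proves \eqref{eq:low1}.

For \eqref{eq:low2}, take $M_\alpha=\br\log\alpha$ and note that
\[
(|\cH|-|\tC\triangle\cC|)_+\le|\tC\cap\cH|\,\one\{|\tC\setminus\cC|\le M_\alpha\}+(|\cH|-M_\alpha)_+ .
\]
By \eqref{eq:H}, the last term has mean at most $\E\Pi_\alpha^2/M_\alpha=o(\br)$.\qed

\subsection{Proof of Theorem \ref{thm:upper}}

Until the last paragraph of the proof, we run the algorithm with a deterministic $n\asymp\alpha$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(\alpha^{-p})$ for every $p$.

\subsubsection{Concentration}

Give the points independent marks, and let $g$ be a function of a marked point with $\int\E|g|^p\,d\rho\le\alpha^{o(1)}$ for each integer $p\ge1$. Every cumulant of $\sum_jg$ is at most $\alpha^{1+o(1)}$ in absolute value. Its central moment of order $2p$ is therefore at most $\alpha^{p+o(1)}$, and
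\begin{equation}\label{eq:conc}
\Big|\sum_jg-\alpha\int\E g\,d\rho\Big|\le\alpha^{2/3}\qquad\text{w.o.p.}
\end{equation}
Our marks will be the edges to a fixed number of other points with weights in $[1/\alpha,L]$. There are $O(\alpha^2)$ such points on average. By the Mecke formula, \eqref{eq:conc} holds simultaneously for all choices of them and for polynomially many functions $g$ with uniform moment bounds.

By (A3), $\Xi_p$ has an $\alpha^{-1}$-net $\mathcal N$ of size $O(\alpha^D)$. Since $|\phi_\zeta(y)-\phi_{\zeta'}(y)|\le w_y\mathsf d(\zeta,\zeta')$, estimates for sums of profiles extend from $\mathcal N$ to $\Xi_p$. Put $p_\xi(j)=\phi_\xi(x_j)/\alpha$, and write $|\cdot|_1$ for the $\ell^1$ norm of a vector. Then w.o.p., uniformly in $\zeta,\zeta'\in\Xi_p$,
\begin{equation}\label{eq:emp}
|p_\zeta|_1=1+O(\alpha^{-1/3}),\qquad |p_\zeta-p_{\zeta'}|_1=\|\phi_\zeta-\phi_{\zeta'}\|_1+O(\alpha^{-1/3}).
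\end{equation}
By \eqref{eq:conc} and (A2), we also have w.o.p.
\begin{equation}\label{eq:basic}
\sum_j(w_j+w_j^2)\le C\alpha,\qquad \max_jw_j\le L^{1/2},\qquad \min_{j\text{ core}}\Delta(\xi_j)\ge1/L .
\end{equation}
On this event, every point $i$ satisfies
\begin{equation}\label{eq:lin}
\sum_j|W_{ij}-\alpha w_ip_{\xi_i}(j)|\le C\alpha w_i^2 .
\end{equation}

\begin{lemma}\label{lem:bern}
With probability $1-O(\alpha^{-4})$, the following hold. Every point satisfies $d_i\le2\alpha w_i+28\ell$ and $\alpha w_i\le T_i$. If $w_i<1/\alpha$, then $d_i<\ell$. If $w_i\ge1/\alpha$, then
\begin{equation}\label{eq:bern}
\max_{b\ne i}\Big|\sum_{j\ne i}(z_{ij}-W_{ij})z_{jb}\Big|\le6\sqrt{d_i\ell}+28\ell .
\end{equation}
\end{lemma}

\begin{proof}
If $\alpha w<1$, then $\Pp_x(d_i\ge\ell)\le\alpha w/\lceil\ell\rceil!$. Integration against $\alpha\rho$ shows that all such points have $d_i<\ell$ w.o.p.

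Let $\alpha w\ge1$. Condition on everything but the edges at $i$, and put $\bar d_i=\sum_{j\ne i}W_{ij}$. By Bernstein's inequality, each sum in \eqref{eq:bern}, and also $d_i-\bar d_i$, exceeds $4\sqrt{\bar d_i\ell}+6\ell$ in absolute value with probability at most $2n^{-8}$. The same bound applies to $d_i-\alpha\mu(x)$, with $\alpha\mu(x)$ in place of $\bar d_i$. Only points $b$ with a neighbour other than $i$ matter, so there are $O(\alpha^4)$ relevant pairs $(i,b)$ on average. All these bounds therefore hold together with probability $1-O(\alpha^{-4})$.

Since $4\sqrt{u\ell}\le u/2+8\ell$, they imply $\max(\bar d_i,\alpha\mu(x_i))\le2d_i+28\ell$ and $d_i\le2\alpha w_i+28\ell$. This gives \eqref{eq:bern}. If $d_i\le\sqrt n$, then \eqref{eq:mu} gives $w_i=(1+o(1))\mu(x_i)$, so $\alpha w_i\le T_i$. Otherwise \eqref{eq:mu} and \eqref{eq:basic} give $\alpha w_i\le CL^{1/2}d_i\le T_i$.
\end{proof}

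Let $\cE$ be the event of Lemma~\ref{lem:bern}, intersected with the w.o.p.\ events used above and below. Given the types, $N_\alpha^{(e)}$ is a sum of independent indicators with mean at most $C(\sum_jw_j)^2$. Thus $\E(N_\alpha^{(e)})^4=O(\alpha^8)$. By H\"older's inequality, an event of probability $O(\alpha^{-4})$ contributes $o(1)$ to any expected number of errors. We may therefore work on $\cE$.

\subsubsection{Step 1: the templates}

\begin{lemma}\label{lem:temp}
Say that a template $f$ matches $\zeta\in\Xi_p$ if $|\hat p_f-p_\zeta|_1\le\eps^2$. W.o.p., every template matches some $\zeta\in\Xi_p$, and every $\zeta\in\Xi_p$ is matched by some template.
\end{lemma}

\begin{proof}
All statements in this proof hold w.o.p. Write $\phi_f=\phi_{\xi_f}$. By \eqref{eq:mu} and \eqref{eq:conc}, $\cF$ contains all points with $\alpha w/(\eta n)\in[1.2,1.8]$, and only points with $\alpha w/(\eta n)\in[1/2,3]$. For distinct $f,g\in\cF$, linearising $W$ in \eqref{eq:conc} gives
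\begin{equation}\label{eq:Gamma}
d_f=\alpha w_f(1+O(\eta)),\qquad \Gamma_{fg}=(n/\alpha)\langle\phi_f,\phi_g\rangle+O(\eta).
\end{equation}
Let $n_\cF=\alpha\eta\nu_p(\eta)=\alpha\eta^{-\sigma_p+o(1)}=\alpha^{1+o(1)}$. By (A1)--(A3) and Poisson concentration:
\begin{itemize}
\item $|\cF|\asymp n_\cF$;
\item $\cF$ contains at most $\alpha\eta^{\lambda+o(1)}\le\eta^{\gamma/2}n_\cF$ core nodes;
\item for each $\zeta\in\Xi_p$, at least $c\eps^{6D}n_\cF$ periphery nodes of $\cF$ have shape in $B(\zeta,\eps^6)$.
\end{itemize}
If $f$ is one of the nodes in the last item, then $\cF_f$ contains all of them, by \eqref{eq:Gamma}. As $\delta=o(\eps^{6D})$, this $f$ is a template.

Now let $f$ be any template. The proportion of core nodes in $\cF_f$ is $O(\eta^{\gamma/2}/\delta)=o(\eps^3)$. Let $g,g'$ be periphery nodes of $\cF_f$. Choose $b,b'\in\cF\setminus\{f,g,g'\}$ with shapes within $\eps^6$ of $\xi_g$ and $\xi_{g'}$ respectively. By \eqref{eq:Gamma} and the definition of $\cF_f$,
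\[
\|\phi_g-\phi_{g'}\|_2^2=\langle\phi_g-\phi_{g'},\phi_b-\phi_{b'}\rangle+O(\eps^6)=O(\eps^5).
\]
For functions of the form $v\,u_0(\xi)$ we have $\|\cdot\|_1\le C\|\cdot\|_2$, by the Cauchy--Schwarz inequality for $F_c$ and $F_p$. Let $\zeta\in\Xi_p$ be within $\eps^6$ of the shape of some periphery node of $\cF_f$. By \eqref{eq:emp},
\begin{equation}\label{eq:close}
|p_{\xi_g}-p_\zeta|_1=O(\eps^{5/2})\qquad\text{for every periphery node }g\in\cF_f .
\end{equation}
Both claims will follow if we show that $f$ matches every such $\zeta$.

The set $\cF_f$ depends on the edges, so we need a bound that is uniform over sets. Let $\cJ=\{j:w_j\ge\eta^2\}\supset\cF$. Then $|\cJ|\le C\alpha\eta^{-2}=\alpha^{1+o(1)}$. Also $\sum_{j\notin\cJ}w_j\le\alpha\eta^c$, because $\sigma_p<1$. Condition on the types, and fix $S\subset\cJ$ and signs $(e_j)_{j\in\cJ}$. By Hoeffding's inequality,
\[
\Pp\Big(\sum_{g\in S}\sum_{j\in\cJ\setminus\{g\}}e_j(z_{gj}-W_{gj})>\alpha^{7/4}\Big)\le\exp(-c\alpha^{7/2}/|\cJ|^2).
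\]
A union bound over the $4^{|\cJ|}$ choices shows that $\sum_{j\in\cJ}|\sum_{g\in S}(z_{gj}-W_{gj})|\le2\alpha^{7/4}$ for all $S\subset\cJ$. Take $S=\cF_f$ and divide by $\sum_{g\in\cF_f}d_g=\alpha^{2+o(1)}$. Using \eqref{eq:lin}, \eqref{eq:Gamma} and \eqref{eq:close}, we obtain
\[
\sum_{j\in\cJ}|\hat p_f(j)-p_\zeta(j)|=O(\eps^{5/2}).
\]
The vector $\hat p_f$ has total mass one, while $p_\zeta$ has mass $1+O(\eta^c)$ on $\cJ$ and $O(\eta^c)$ elsewhere. Hence $|\hat p_f-p_\zeta|_1=O(\eps^{5/2})\le\eps^2$.
\end{proof}

\subsubsection{Step 2: the first selection}

The next lemma is deterministic. It shows that counts of common neighbours distinguish a core type from any periphery type, including at large weights, where $W$ is far from linear.

\begin{lemma}\label{lem:signal}
There is a constant $C_0$ with the following property. Let $Q\ge10$, $0<w\le Q$, $0\le w'\le Qw$, $\Delta(\xi)\ge1/Q$ and $\zeta\in\Xi_p$. Put $g=(e^{-w'\phi_\zeta}-e^{-w\phi_\xi})/w$. Then $|g(y)|\le CQw_y$, and
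\[
\rho\big\{y:\ Q^{-C_0}\le w_y\le1,\ |\langle g,W_y\rangle|\ge Q^{-C_0}\big\}\ge Q^{-C_0}.
\]
\end{lemma}

\begin{proof}
Let $u=\phi_\xi-(w'/w)\phi_\zeta$. By the mean value theorem, $g(y)=u(y)e^{-\vartheta(y)}$ with $0\le\vartheta(y)\le CQ^2w_y$. This gives the bound on $g$. Profiles have integral one, so $\|u\|_1$ is at least $|1-w'/w|$ and at least $\Delta(\xi)-|1-w'/w|$. Hence $\|u\|_1\ge1/(2Q)$.

Write $u(y)=v_yu_0(\xi_y)$, where $|u_0|\le CQh$. For one class $\bullet\in\{c,p\}$, we have $\int|u_0|\,dF_\bullet\ge c/Q$. Since $\int h^2\,dF<\infty$, at least half of this lower bound comes from $\{h\le C_1Q^2\}$, for a suitable constant $C_1$. The integral of $u_0^2$ over that set is then at least $c/Q^2$. If also $v\le Q^{-4}$, then $\vartheta\le C$. As $gu\ge0$ everywhere, (A1) gives
\[
\langle g,u\rangle\ge cQ^{-2}\int_0^{Q^{-4}}v^2\nu_\bullet(v)\,dv\ge Q^{-C}.
\]

Put $\Psi(\xi')=\langle g,\phi_{\xi'}\rangle$. Then $\langle g,u\rangle=\Psi(\xi)-(w'/w)\Psi(\zeta)$, so $\|\Psi\|_\infty\ge Q^{-C}$. The function $\Psi$ is the integral of $k$ against a signed measure of total variation at most $CQ$. By (A4), $\int|\Psi|\,dF\ge Q^{-C}$. Since $\|\Psi\|_\infty\le CQ$ and $\int h\,dF<\infty$, there is $a=Q^{-C}$ such that
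\[
F(|\Psi|\ge a,\ h\le1/a)\ge a .
\]
Linearising $W$ gives $|\langle g,W_y\rangle-w_y\Psi(\xi_y)|\le CQw_y^2$. Let $v_1=c_1a^2/Q$, with $c_1$ a small constant. If $\xi_y$ lies in the set just displayed and $v_y\in[v_1,2v_1]$, then $cv_1\le w_y\le2c_1a/Q$ and $|\langle g,W_y\rangle|\ge w_ya/2$. By (A1), these types have mass at least $av_1^C$.
\end{proof}

\begin{lemma}\label{lem:first}
There is a constant $A$ such that, on $\cE$, Step 2 selects no periphery node and selects every core point outside $Z_A$.
\end{lemma}

\begin{proof}
Let $i$ be a periphery node. If $w_i<1/\alpha$, the choice $t=0$ gives $S_i\le d_i<\ell$. Otherwise take $t=\lfloor\alpha w_i\rfloor\le T_i$ and a template $f$ matching $\xi_i$. Then
\[
\sum_j|1-e^{-t\hat p_f(j)}-W_{ij}|\le|t\hat p_f-\alpha w_ip_{\xi_i}|_1\le1+T_i\eps^2\le2+\eps d_i .
\]
By \eqref{eq:bern}, $i$ is not selected.

Now let $i$ be a core point outside $Z_A$, with weight $w$ and shape $\xi$. For large $A$ we have $\alpha w\ge30\ell$, so $d_i\le3\alpha w$. Put $Q=\max(10,1/\Delta(\xi))$ if $\alpha w\le\alpha^{1/3}$, and $Q=3L$ otherwise. In both cases, \eqref{eq:basic} gives $w\le Q\le3L$ and $\Delta(\xi)\ge1/Q$, and we have $T_i\le Q\alpha w$.

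For each integer $0\le t\le Q\alpha w$ and each $\zeta\in\mathcal N$, apply Lemma~\ref{lem:signal} with $w'=t/\alpha$. The resulting set of types has mass at least $\alpha^{-o(1)}$, so w.o.p.\ it contains a point $b\ne i$. By \eqref{eq:conc}, w.o.p.\ every such $b$ satisfies
\[
\Big|\sum_{j\ne i}\big(W_{ij}-1+e^{-tp_\zeta(j)}\big)z_{jb}\Big|=w\Big|\sum_{j\ne i}g(x_j)z_{jb}\Big|\ge\tfrac12\alpha wQ^{-C_0}.
\]
In particular, $b$ is a node of $G_\alpha$. A union bound and the Mecke formula make this simultaneous in $i$, $t$ and $\zeta$. Every template satisfies $|\hat p_f-p_\zeta|_1\le2\eps^2$ for some $\zeta\in\mathcal N$. Therefore
\[
S_i\ge\tfrac12\alpha wQ^{-C_0}-2Q\alpha w\eps^2-6\sqrt{d_i\ell}-28\ell .
\]
Since $\eps L^{C_0+1}\to0$, this exceeds the selection threshold once $\alpha w\ge CQ^{2C_0}\ell$. If $\alpha w>\alpha^{1/3}$, that condition holds because $L=\alpha^{o(1)}$. Otherwise it holds outside $Z_A$, for a large constant $A$.
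\end{proof}

\subsubsection{Step 3: false discoveries}

Let $i$ be a periphery node with $1\le d_i\le\ell^2$. On $\cE$ we have $\alpha w_i\le4\ell^2$. Give isolated points the zero colour, and let $\bar N(\chi)$ be the sum of $W_{ij}$ over the points $j\ne i$ of colour $\chi$. For a template $f$ matching $\xi_i$, \eqref{eq:emp} and \eqref{eq:lin} give $\bar N(\chi)/\bar d_i\le\hat p_f[\chi]+\eps$. Hence
\[
U_i\le U_i^*:=\sum_\chi N_i(\chi)\log\frac{N_i(\chi)\,\bar d_i}{d_i\,\bar N(\chi)} .
\]

Under $\Pp_x$, condition on the types, the edges not at $i$, and the landmarks of $i$. The counts $N_i(\chi)$ are then independent sums of independent indicators. By the Chernoff bound, any given value of the vector of counts has probability at most
\[
\exp\Big\{-\sum_\chi\kl(N_i(\chi),\bar N(\chi))\Big\}=\exp\{-U_i^*-\kl(d_i,\bar d_i)\}\le e\,\bar d_i\,e^{-U_i^*}.
\]
The last step uses $d_i\ge1$ and $e^{-\kl(d,\bar d)}\le\min\{1,(e\bar d/d)^d\}$. There are at most $(\ell^2+1)^{2^m}\le e^{3\sqrt\ell\log\ell}$ possible vectors, and $\E_x\bar d_i\le\alpha w$. For any deterministic $u$, the expected number of periphery nodes with $\alpha w_i\le4\ell^2$, $1\le d_i\le\ell^2$ and $U_i^*>u$ is therefore at most
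\begin{equation}\label{eq:fp}
q_\alpha\,e^{1+3\sqrt\ell\log\ell-u},\qquad\text{where }\ q_\alpha=\alpha^2\int_{\alpha w\le4\ell^2}w\,d\rho_p\asymp\ell^4\nu_p(\ell^2/\alpha)=\alpha^{1+\sigma_p+o(1)}.
\end{equation}

We next bound $\hat u$ from below. On $\cE$, $N_1$ counts every periphery point with $\alpha w\in[\ell^2/8,\ell^2/4]$. The number of these is Poisson with mean of order $q_\alpha/\ell^2$. Thus $1+N_1\ge q_\alpha\ell^{-5}$: either the right side is at most one, or the mean is at least $c\ell^3$ and the count is concentrated w.o.p. By Lemma~\ref{lem:first}, $N_2$ is at most the number of core points with $\alpha w\le4\ell^2$. By \eqref{eq:potter} and Poisson concentration, $1+N_2\le\br\ell^C$. So on $\cE$,
\[
\hat u\ge\log(q_\alpha/\br)+\ell^{3/4}-C\log\ell .
\]
Substituting this value in \eqref{eq:fp} gives
\begin{equation}\label{eq:FP}
\E|\hC\setminus\cC|=o(\br).
\end{equation}

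\subsubsection{Step 3: missed nodes}

By Lemma~\ref{lem:temp}, on $\cE$ we have
\[
U_i\ge\underline U_i:=\inf_{\zeta\in\Xi_p}\sum_\chi N_i(\chi)\log\frac{N_i(\chi)}{d_i(p_\zeta[\chi]+2\eps)},
\]
where $p_\zeta[\chi]$ is the mass that $p_\zeta$ gives to colour $\chi$. We show that the colours asymptotically retain all the information in the types of the neighbours.

\begin{lemma}\label{lem:colour}
Fix $(s,\xi)$ and $0<I'<I(\xi)$. Then $\Pp_x(1\le d_i\le\ell^2,\ \underline U_i\ge sI'\log\alpha)\to1$.
\end{lemma}

\begin{proof}
Let $\mathbf y=(y_1,y_2,\dots)$ be independent types with law $\bar\rho=\mu\rho/\int\mu\,d\rho$. Given $\mathbf y$ and a type $Y$, let $\chi_1,\chi_2,\dots$ be independent Bernoulli variables with means $W(Y,y_1),W(Y,y_2),\dots$. For $l\le\infty$, let $P^{(l)}_{\xi'}$ be the law of the first $l$ of them, given $\mathbf y$, when $Y\sim P_{\xi'}$. We first show that for almost every $\mathbf y$,
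\begin{equation}\label{eq:suff}
\min_{\zeta\in\Xi_p}\KL(P^{(l)}_\xi\,\|\,P^{(l)}_\zeta)\uparrow I(\xi)\qquad\text{as }l\to\infty .
\end{equation}

For $\xi'$ in a countable dense set and rational $r>0$, let $O=\{y:w_y\le r,\ \xi_y\in B(\xi',r)\}$. This set has positive $\bar\rho$-mass. By the strong law and Fubini's theorem, for almost every $\mathbf y$ and $\rho$-almost every $Y$,
\[
\frac{\sum_{a\le l}\chi_a\one_O(y_a)}{\sum_{a\le l}w_{y_a}\one_O(y_a)}\longrightarrow\frac{\int_OW_Y\,d\bar\rho}{\int_Ow\,d\bar\rho}\qquad\text{almost surely}.
\]
The right side tends to $\phi_{\xi'}(Y)$ as $r\to0$. By continuity in $\xi'$, the infinite colour determines $\phi_{\xi'}(Y)$ for all $\xi'\in\Xi$, and hence all the likelihood ratios. So $\KL(P^{(\infty)}_\xi\|P^{(\infty)}_\zeta)=\KL(P_\xi\|P_\zeta)$ for every $\zeta$. The divergence is lower semicontinuous, and along a filtration it increases to its value on the limiting $\sigma$-field \cite{EH}. The minima of increasing lower semicontinuous functions on a compact set converge to the minimum of their limit. This proves \eqref{eq:suff}.

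Fix $I''\in(I',I(\xi))$. For $l<\infty$ and $\iota>0$, let $\mathcal Y$ be the set of $l$-tuples of types, with weights in $[\iota,1/\iota]$, that have the following property:
\[
\sum_\chi q(\chi)\log\frac{q(\chi)}{q'(\chi)}>I''
\]
for all nonnegative vectors with $|q-P^{(l)}_\xi|_1\le\iota$ and $\min_{\zeta\in\Xi_p}|q'-P^{(l)}_\zeta|_1\le\iota$. By \eqref{eq:suff}, compactness and lower semicontinuity, $\bar\rho^{\otimes l}(\mathcal Y)$ can be made arbitrarily close to one by taking $l$ large and then $\iota$ small.

Under $\Pp_x$, the graph without $i$ has the law of $G_\alpha$. By the Mecke formula, the probability that the first $l$ landmarks are distinct and have types in $\mathcal Y$ is
\[
\int_{\mathcal Y}\E_{y_1,\dots,y_l}\Big[\prod_{a\le l}\frac{\alpha\,d_{j_a}}{\sum_jd_j}\Big]\,d\rho^{\otimes l},
\]
where $j_1,\dots,j_l$ are added points and degrees are computed without $i$. In probability, $d_{j_a}/\alpha\to\mu(y_a)$ and $\sum_jd_j/\alpha^2\to\int\mu\,d\rho$. The second limit is the law of large numbers for the number of edges \cite{CPR}. By Fatou's lemma, the lower limit of the display is at least $\bar\rho^{\otimes l}(\mathcal Y)$.

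Work on this event, and merge colours that agree in their first $l$ bits. By the log-sum inequality, merging can only decrease the sum defining $\underline U_i$. The terms $2\eps$ contribute a total mass of $2^{m+1}\eps=o(1)$. By \eqref{eq:conc}, the merged masses satisfy $p_\zeta[\chi]=P_\zeta^{(l)}(\chi)+o(1)$, uniformly over $\zeta\in\Xi_p\cup\{\xi\}$ and over landmarks with types in $\mathcal Y$. Given the types, the edges not at $i$ and the landmarks, a merged count has mean $(P^{(l)}_\xi(\chi)+o(1))s\log\alpha$, by \eqref{eq:lin}. Its variance is no larger. By Chebyshev's inequality, $d_i/(s\log\alpha)\to1$ and $|N_i/d_i-P^{(l)}_\xi|_1\to0$ in probability. The definition of $\mathcal Y$ now gives $\underline U_i\ge d_iI''\ge sI'\log\alpha$, outside an event of vanishing probability.
\end{proof}

We deduce that
\begin{equation}\label{eq:FN}
\E|\cV\setminus\hC|=o(\br).
\end{equation}
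By Lemma~\ref{lem:first}, only core points in $Z_A$ need to be considered. Their number is Poisson with mean $O(r_\alpha)$. If $\lambda>1$, this mean tends to zero and \eqref{eq:FN} follows.

Suppose that $\lambda\le1$, so that $1+\sigma_p>1-\lambda\ge0$. On $\cE$, $N_1$ is at most the number of points with $d_i\ge1$ and $\alpha w\le4\ell^2$. This number has mean at most $q_\alpha+r_\alpha\ell^C=\alpha^{1+\sigma_p+o(1)}$. Also, $N_2$ is at least the number of core points outside $Z_A$ with $\alpha w\le\ell^2/4$. This number is Poisson. Its mean eventually exceeds $r_\alpha$, by Lemma~\ref{lem:scale} with a larger constant, since $\mathfrak m$ has infinite mass outside $Z_A$. So $1+N_2\ge r_\alpha/\ell$ with probability tending to one. Consequently, for every $\kappa>0$,
\[
\Pp\big(\hat u>(\gamma+\kappa)\log\alpha\big)\to0 .
\]
By the Cauchy--Schwarz inequality, this event contributes $o(\br)$ to the expected number of missed points in $Z_A$. Off this event, Lemmas~\ref{lem:scale} and~\ref{lem:colour} show that on average $o(r_\alpha)$ points of $Z_A$ with $sI>\gamma+2\kappa$ are missed. The remaining visible points of $Z_A$ have expected number at most $r_\alpha(\mathfrak m(\gamma<sI\le\gamma+2\kappa)+o(1))$. Letting $\kappa\downarrow0$ proves \eqref{eq:FN}.

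\subsubsection{End of the proof}

W.o.p., $N_\alpha^{(e)}\asymp\alpha^2$. The upper bound follows from \eqref{eq:basic} and the Chernoff bound. For the lower bound, at least $c\alpha$ points have weights in $[c,1]$, and each has degree at least $c\alpha$ by \eqref{eq:conc}. The value of $n$ used by the algorithm therefore lies w.o.p.\ in a deterministic set of boundedly many powers of two, all of order $\alpha$. Summing \eqref{eq:FP} and \eqref{eq:FN} over this set shows that they hold for the actual output $\hC$. Finally,
\[
\E|\hC\cap\cH|\le\E\big[|\hC\cap\cH|\,\one\{|\hC\setminus\cC|\le\br\}\big]+(\E\Pi_\alpha^2)^{1/2}\,\Pp(|\hC\setminus\cC|>\br)^{1/2}=o(\br),
\]
by \eqref{eq:low1} and \eqref{eq:FP}. Adding the three bounds proves the theorem.\qed

\subsection{Proof of Corollary \ref{cor:risk}, Theorem \ref{thm:ggp} and Proposition \ref{prop:degree}}\label{app:ggp}

\begin{proof}[Proof of Corollary \ref{cor:risk}]
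We have $|\hC\triangle\cC|\le|\cH|+|\hC\triangle\cV|$. The formula for the risk follows from \eqref{eq:low2}, \eqref{eq:H} and Theorem~\ref{thm:upper}. For the second formula we argue along subsequences. If $r_\alpha$ is bounded, \eqref{eq:low2} gives $\Pp(\tC=\cC)\le\Pp(\cH=\emptyset)+o(1)=e^{-Jr_\alpha}+o(1)$. The algorithm attains this value because $\Pp(\hC=\cV)\to1$. If $r_\alpha\to\infty$, then $|\cH|/r_\alpha\to J>0$ in probability, and \eqref{eq:low2} gives $\sup_{\tC}\Pp(\tC=\cC)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ggp}]
We first put the model in the form of Section~\ref{sec:model}. Let $\Xi$ be the unit simplex of $\mathbb R^K$. Set $b_1=1$, $a_+=\sum_{l\ge2}a_l$ and $R=\sum_{l\ge2}b_l\beta_l$, so that $R$ is gamma with shape $a_+$ and rate one. Give each node the shape $\xi=(b_l\beta_l)_{l\le K}/(\beta_1+R)$.

For a core node, put $v=w_0$ and $h_0(\xi)=1/\xi_1=1+R$. For a periphery node, put $v=w_0R$ and $h_0(\xi)=1$. In the second case $\xi$ has a Dirichlet law on the face $\Xi_p=\{\xi_1=0\}$ and is independent of $R$. Thus $\rho_c$ and $\rho_p$ are product measures, and
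\[
\Lambda(x,x')=vv'h_0(\xi)h_0(\xi')k_0(\xi,\xi'),\qquad k_0(\xi,\xi')=2\sum_l\xi_l\xi_l'/b_l^2 .
\]
The function $\varsigma(\xi)=\int v'h_0(\xi')k_0(\xi,\xi')\rho(dx')$ is linear, with positive finite coefficients. Taking $h=h_0\varsigma$ and $k(\xi,\xi')=k_0(\xi,\xi')/(\varsigma(\xi)\varsigma(\xi'))$ gives the required normalisation.

The kernel $k$ is $1$-Lipschitz for a multiple of the Euclidean metric. It has finite rank, so (A4) holds. If $K=2$, then $\Xi_p$ is a point and (A3) is trivial. Otherwise, a ball of radius $r$ in $\Xi_p$ contains a set of volume $cr^{K-2}$ on which $\xi_2,\dots,\xi_K\ge cr$. The Dirichlet density is at least $cr^{a_+}$ there, which gives (A3).

The densities of $v$ are
\[
\nu_c(v)=\frac{(1-e^{-v})v^{-1-\sigma}e^{-\tau v}}{\Gamma(1-\sigma)},\qquad
\nu_p(v)=\frac{v^{a_+-1}}{\Gamma(1-\sigma)\Gamma(a_+)}\int_0^\infty t^{-1-\sigma-a_+}e^{-(1+\tau)t-v/t}\,dt .
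\]
As $v\to0$, the last integral is asymptotic to a positive multiple of $v^{-\sigma-a_+}$, $\log(1/v)$ or $1$, according as $\sigma+a_+$ is positive, zero or negative. Hence (A1) holds with $\lambda=1-\sigma$ and $\sigma_p=\max(\sigma,-a_+)$. In particular, $\gamma=1$ when $\sigma\ge0$.

The profile $\phi_\xi$ is a linear combination of the $K$ functions $w_0\beta_l$, which are linearly independent in $L^1(\rho)$. Its first coefficient is $2\xi_1/\varsigma(\xi)$, which vanishes on $\Xi_p$. So $\Delta(\xi)\ge c\xi_1$, and $h+1/\Delta\le C(1+R)$ for core nodes. Together with $\sqrt{w_0R}\le(w_0+R)/2$ and $\tau>0$, this gives (A2) for $c_0\le1/2$.

It remains to compute the constant. Karamata's theorem gives
\[
r_\alpha\sim\alpha^\sigma(\log\alpha)^{1-\sigma}/\Gamma(2-\sigma).
\]
For a core shape with scores $\beta$, we have $h(\xi)\phi_\xi(x')=2w_0'(\beta_1'+\beta\cdot\beta')$. The positive multiples of periphery profiles are the functions $2w_0'\,u\cdot\beta'$ with $u\in\mathbb R_+^{K-1}\setminus\{0\}$. Moreover,
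\[
h(\xi)\KL(P_\xi\|P_\zeta)=\inf_{t>0}\int\kl(h(\xi)\phi_\xi,t\phi_\zeta)\,d\rho .
\]
The function $\kl$ is homogeneous of degree one, and the integrals of $w_0$ against $\rho_c$ and $\rho_p$ are $m_c$ and $m_p$. Therefore $hI=\mathcal I(\beta)$. This is finite, as one sees by taking all coordinates of $u$ equal to one. So $J>0$, and $J=\E[\mathcal I(\beta)^{\sigma-1}]$ when $\sigma\ge0$. Since $r_\alpha\to0$ for $\sigma<0$ and $r_\alpha\to\infty$ for $\sigma\ge0$, Corollary~\ref{cor:risk} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:degree}]
For each shape, $v\mapsto\mu(v,\xi)$ is smooth with positive derivative. By \eqref{eq:mu} and (A1), the images of $\rho_c$ and $\rho_p$ under $\mu$ both have positive densities on some interval $[c_1,2c_1]$. Let $g$ be the minimum of these densities. Given $\mu(x)=u$, the degree is Poisson with mean $\alpha u$ in either class, and any decision based on it is wrong for one class. By the Mecke formula, the expected number of errors is at least $\alpha\int_{c_1}^{2c_1}(1-e^{-\alpha u})g(u)\,du\ge c\alpha$.
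\end{proof}

\subsection{Proof of Theorem \ref{thm:bayes}}

We first construct an observable substitute for $\br$. Let
\[
\hat r=1+\sum_{i\in\hC}e^{-d_i/\log n}.
\]
We claim that, for each fixed model, $\hat r/\br$ and $\br/\hat r$ are bounded in probability. With probability tending to one, $\frac12\log\alpha\le\log n\le2\log\alpha$. By \eqref{eq:mu} and \eqref{eq:potter},
\[
\E\sum_{i\in\cC}e^{-d_i/(2\log\alpha)}\le\alpha\int\exp\{-c\alpha\min(v,1)/\log\alpha\}\,d\rho_c=O(r_\alpha).
\]
Together with \eqref{eq:FP}, this bounds $\hat r/\br$. For the other direction, choose $s_0$ with $\mathfrak m(s\le s_0,\ sI>\gamma)>0$. The number of core points in this set is Poisson with mean of order $r_\alpha$. By Lemma~\ref{lem:scale} and Theorem~\ref{thm:upper}, all but $o_\Pp(\br)$ of them lie in $\hC$ and have degree at most $2s_0\log\alpha$. Each of these adds at least $e^{-4s_0}$ to $\hat r$, which proves the claim.

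From now on we use the joint law. By the reverse Fatou lemma, a statement of the form $o_\Pp(\br)$ or $O_\Pp(\br)$ that holds for every fixed model also holds under this law. By the claim, $\br$ and $\hat r$ are interchangeable in such statements.

Let $\mathcal G$ be the $\sigma$-field generated by the graph and the randomness of the algorithm. Suppose that $X$ is a $\mathcal G$-measurable set of nodes, and that $Y$ is a random set with $\Pp(i\in Y\mid\mathcal G)\ge1/2$ for all $i\in X$. Then $|X\cap Y|$ is at most $|X|$ and has conditional mean at least $|X|/2$. It is therefore at least $|X|/4$ with conditional probability at least $1/3$. Since $\hat r$ is $\mathcal G$-measurable,
\begin{equation}\label{eq:vote}
\Pp(|X|>4u\hat r)\le3\,\Pp(|X\cap Y|>u\hat r)\qquad\text{for all }u>0 .
\end{equation}

Apply \eqref{eq:vote} with $X=\hC\setminus\cC^B$ and $Y$ the periphery. By \eqref{eq:FP}, this gives $|\hC\setminus\cC^B|=o_\Pp(\br)$.

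Next take $X=\cC^B\setminus\hC$ and $Y=\cC$. Since $|\cC\setminus\hC|=O_\Pp(\br)$, we get $|X|=O_\Pp(\br)$. Thus $|\cC^B\setminus\cC|\le\br\log\alpha$ with probability tending to one. The bound \eqref{eq:low1} is uniform over estimators, so we may apply it to $\cC^B$ conditionally on the model and on $\alpha$. It gives $|\cC^B\cap\cH|=o_\Pp(\br)$. Hence
\[
|X\cap Y|\le|\cC^B\cap\cH|+|\cV\setminus\hC|=o_\Pp(\br).
\]
A final application of \eqref{eq:vote} gives $|\cC^B\setminus\hC|=o_\Pp(\br)$. We have shown that $|\cC^B\triangle\hC|=o_\Pp(\br)$, and the result follows from Theorem~\ref{thm:upper}.\qed

\end{document}
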